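# Edgeworth expansions and the bootstrap for intrinsic means, with applications to shape spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article develops higher order asymptotics for the sample intrinsic mean of a distribution with full support. On every compact homogeneous space, its law has an Edgeworth expansion in total variation with remainder $O(n^{-c+\varepsilon})$, where $c\ge1$ is the codimension of the cut locus. A smoothed bootstrap is second order correct on all these spaces. On the planar shape space of k-ads Efron's bootstrap is not, and it approximates the law of the usual studentized statistic less accurately than the chi-squared distribution does.

## Contents

1. Introduction
2. Intrinsic means on homogeneous spaces
3. Edgeworth expansion of the sample intrinsic mean
4. The smoothed bootstrap
5. Application to the planar shape space of k-ads
6. Examples

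## 1. Introduction

Samples of shapes, directions and rotations are often small enough that the accuracy of inference depends on terms which the central limit theorem ignores. Bhattacharya and Bhattacharya [4] therefore recommend Efron's bootstrap for mean shapes, and point to higher order asymptotics for its justification. Their intrinsic theory, like that of Bhattacharya and Patrangenaru [7], confines the distribution to a ball on which the squared distance is smooth. The classical theory (Bhattacharya and Ghosh [5], Babu and Singh [3], Hall [11]) is designed for this situation. But the support condition excludes every positive density, including the complex Watson and Bingham laws.

Much subsequent work has removed the support condition from the first order theory: see Bhattacharya and Lin [6], Eltzner and Huckemann [8], Hotz, Le and Wood [14], and recently Nakabayashi [17] and Pal [18]. As far as we know, no Edgeworth expansion, and no higher order result for the bootstrap, has been obtained when the support meets the cut locus of the mean. The squared distance has a corner along the cut locus. The sample Fréchet function may then have several local minima near the mean, and the Taylor expansions behind the classical theory are unavailable.

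Our goal is to supply this theory on compact homogeneous spaces. These include spheres, projective spaces, Grassmann and Stiefel manifolds, compact Lie groups and Kendall's shape space $\Sigma_2^k$. We assume only a smooth positive density and a unique mean with nonsingular Hessian.

Theorem 3.1 gives an Edgeworth expansion with $2c-1$ correction terms and remainder $O(n^{-c+\varepsilon})$, uniformly over all Borel sets. Here $c$ is the codimension of the cut locus, and nothing else about the cut locus is used. Theorem 4.1 shows that resampling from a smooth density estimate is second order correct.

We next turn to $\Sigma_2^k$, where $c=2$. Theorems 4.1 and 5.1 give the following errors in the distribution function of a studentized quadratic statistic.

| Approximation | Studentized with | Error |
|---|---|---|
| Chi-squared | sample Hessian | $O(n^{-1+\varepsilon})$ |
| Efron's bootstrap | sample Hessian | at least of order $n^{-1/2}$ |
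| Smoothed bootstrap | smoothed Hessian | $O(n^{-3/2+\varepsilon})$ |

Thus the classical ranking of the first two methods is reversed, for every $k\ge3$ and every density in our class. The cause is the handful of observations within $n^{-1/2}$ of the cut locus, which the bootstrap treats as features of the population.

The main proof rounds off the corner at a scale slightly above $1/n$ and expands the law of the resulting estimator by a Kac–Rice formula. It then removes the rounding by integrating by parts against the *Fréchet variation*, which is far less sensitive to the rounding than the mean is.

Several ingredients have precedents. Kac–Rice formulas for M-estimators are due to Skovgaard [23] and Almudevar, Field and Robinson [1]. Pimentel [19] studies the location of an extremum by differentiating its value. Our use of isometries goes back to Fisher's [10] treatment of location models. Sample quantiles offer a useful analogy: they have Edgeworth expansions (Reiss [20]), their bootstrap converges slowly (Singh [22]), and smoothing helps (Hall, DiCiccio and Romano [12], Horowitz [13]).

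Two limitations should be noted. We treat one sample, and homogeneous spaces only. Also, we do not know whether the exponent $c$ in Theorem 3.1 is optimal.

## 2. Intrinsic means on homogeneous spaces

### 2.1. The Fréchet function and the cut locus

Let $M$ be a compact connected Riemannian manifold of dimension $d$ whose isometry group $G$ acts transitively. Let $C(p)$ be the cut locus of $p$, and put
$$\rho(p,x)=\tfrac12\operatorname{dist}^2(p,x),\qquad \delta(p,x)=\operatorname{dist}(x,C(p)).$$
Where $\delta>0$, write $\psi=\nabla_p\rho=-\log_px$ and $H=\nabla_p^2\rho$. Fix an integer $c\ge1$ such that
$$\operatorname{vol}\{x:\delta(p,x)\le r\}\le Cr^c,\qquad r>0.\tag{2.1}$$
One may always take $c=1$. Indeed, the cut time is a Lipschitz function of the direction (Itoh and Tanaka [15]), so $C(p)$ is a Lipschitz image of $S^{d-1}$.

For a probability $Q$ with density $f$, define the Fréchet function and the score covariance by
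$$F(p)=\int\rho(p,x)f(x)\,dx,\qquad \Sigma(p)=\int\psi\psi'(p,x)f(x)\,dx.$$

**Definition 2.1.** The class $\mathcal F(K,b)$ consists of the densities with $\|f\|_{C^K}\le b$ and $f\ge1/b$ for which there is a point $\mu$ with $F(p)-F(\mu)\ge\operatorname{dist}^2(p,\mu)/b$ for all $p$. A density is *regular* if it is smooth and positive and $F$ has a unique minimizer $\mu$, with nonsingular Hessian.

A regular density belongs, for each $K$, to some $\mathcal F(K,b)$. Put
$$\Lambda=\nabla^2F(\mu),\qquad\Sigma=\Sigma(\mu),\qquad\Gamma=\Lambda^{-1}\Sigma\Lambda^{-1}.$$
Let $X_1,\dots,X_n$ be i.i.d. from $Q$, with empirical distribution $Q_n$ and sample Fréchet function $F_n(p)=Q_n\rho(p,\cdot)$. The minimizer $\mu_n$ of $F_n$ is almost surely unique (Arnaudon and Miclo [2]), and hence equivariant under $G$.

Constants $C$ may change from line to line and are uniform over $\mathcal F(K,b)$. We write $\ell=\log n$, and $\tilde O(a)$ for $O(a\ell^{C})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$. Such complements are dropped without comment from expectations of polynomially bounded variables.

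Homogeneity has two immediate consequences. For $p$ near $\mu$, choose isometries $\gamma_p$, smooth in $p$, with $\gamma_p\mu=p$ and $\gamma_\mu=\mathrm{id}$. These move every point by $O(\operatorname{dist}(p,\mu))$, so $\delta$ is Lipschitz in both arguments. Next, if $a(p,x)$ is a $G$-invariant family of tensors at $p$, then
$$\int a(p,x)f(x)\,dx=(\gamma_p)_*\int a(\mu,x)f(\gamma_px)\,dx.$$
Therefore
$$\Big\|\int a(\cdot,x)f(x)\,dx\Big\|_{C^j}\le C\|f\|_{C^j}\int|a(\mu,x)|\,dx.\tag{2.2}$$
In particular $F$ and $\Sigma(\cdot)$ are as smooth as $f$.

**Lemma 2.1.** *Where $\delta>0$, one has $|H|\le C/\delta$, and each higher derivative of $\rho$ is bounded by a constant times a power of $1/\delta$.*

*Proof.* Hessian comparison bounds $H$ from above. Since $x\in C(p)$ if and only if $p\in C(x)$, the Lipschitz property of $\delta$ gives $\operatorname{dist}(p,C(x))\ge\delta/C$. So the minimal geodesic from $x$ to $p$ extends minimally to a point $y$ at a small distance of order $\delta$ from $p$. The function $\operatorname{dist}(x,y)-\operatorname{dist}(y,\cdot)$ touches $\operatorname{dist}(x,\cdot)$ from below at $p$, whence $H\ge-C/\delta$.

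By invariance, differentiation in $x$ along a Killing field is minus the same differentiation in $p$. Thus all first derivatives of $(p,x)\mapsto\log_px$ are $O(1/\delta)$. This map inverts the exponential map, so the formulas for the derivatives of an inverse give the remaining bounds. $\square$

### 2.2. A smoothing lemma

The next result will let us work with smooth test functions. Let $[\,\cdot\,]$ denote coordinates in a smooth orthonormal frame near $\mu$.

**Lemma 2.2.** *Let $A$ be a linear map of $T_{\mu_n}M$ depending measurably and equivariantly on the sample. Let $\mathcal A$ be a $G$-invariant event on which $A$ and $A^{-1}$ are bounded by a constant, and put*
$$\Theta_A=-\sqrt n\,[A\log_{\mu_n}\mu].$$
*There is a smooth cutoff $\zeta$, equal to one near $\mu$, such that for all multi-indices $|\beta|\le K$,*
$$\big|E\,1_{\mathcal A}\,\zeta(\mu_n)\,\partial^\beta\varphi(\Theta_A)\big|\le C\|\varphi\|_\infty.$$

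*Proof.* Take Killing fields $\xi_1,\dots,\xi_d$ which are orthonormal at $\mu$, and let $\Xi_a$ be the diagonal action of $\xi_a$ on $M^n$. Moving the sample by $\gamma\in G$ changes $\Theta_A/\sqrt n$ into $-[\gamma_*A\log_{\mu_n}\gamma^{-1}\mu]$. On $\mathcal A$, this is a smooth function of $\gamma$ with bounded derivatives as long as $\gamma\mu_n$ is near $\mu$.

The matrix $\mathsf M$ with columns $n^{-1/2}\Xi_a\Theta_A$ has $a$-th column $[A\xi_a]+O(\operatorname{dist}(\mu_n,\mu))$. If $\zeta$ has small support, $\mathsf M^{-1}$ and its $\Xi$-derivatives are therefore bounded there. Moreover,
$$\partial_b\varphi(\Theta_A)=n^{-1/2}\sum_a(\mathsf M^{-1})_{ab}\,\Xi_a\{\varphi(\Theta_A)\}.$$

The flows of the $\Xi_a$ preserve volume and $\mathcal A$, so we may integrate by parts $|\beta|$ times. Derivatives of the likelihood $\prod f(X_i)$ produce polynomials in the sums
$$n^{-j/2}\sum_i\xi_{a_1}\cdots\xi_{a_j}\log f(X_i).$$
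For $j\ge2$ these are bounded. For $j=1$ the summands have mean zero, so all moments are bounded. $\square$

We use this through interpolation. Suppose the derivatives of order at most $K$ of a signed measure $\nu$ on $\mathbb R^d$ have bounded total variation. Convolution with a kernel of order $K$ at scale $s$ shows that $\|\nu\|_{TV}\le C(s^K+\epsilon s^{-6})$ whenever $|\nu(\varphi)|\le\epsilon\|\varphi\|_{C^6}$ for all $\varphi$. Hence, for $\epsilon\le1$,
$$\|\nu\|_{TV}\le C\epsilon^{K/(K+6)}.\tag{2.3}$$

## 3. Edgeworth expansion of the sample intrinsic mean

Put $U_n=\sqrt n\log_\mu\mu_n$, and let $N_\Gamma$ be the centered Normal density with covariance $\Gamma$. Define the following tensors at $\mu$, using covariant derivatives in an orthonormal basis:
$$\Lambda_3=\nabla^3F,\qquad\kappa=E\,\psi(\mu,X_1)^{\otimes3},\qquad \mathsf C[w]_{ab}=\tfrac12\sum_j(\nabla_a\Sigma_{bj}+\nabla_b\Sigma_{aj}-\nabla_j\Sigma_{ab})w_j.$$

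**Theorem 3.1.** *For every $\varepsilon>0$ there is $K$ such that, uniformly over $f\in\mathcal F(K,b)$ and Borel sets $S$,*
$$P(U_n\in S)=\int_SN_\Gamma(u)\Big\{1+\sum_{j=1}^{2c-1}n^{-j/2}P_j(u)\Big\}du+O(n^{-c+\varepsilon}).\tag{3.1}$$
*The $P_j$ are polynomials with bounded coefficients, depending only on $M$ and $f$, and $P_j(-u)=(-1)^jP_j(u)$. With $w=\Sigma^{-1}\Lambda u$,*
$$\begin{aligned}P_1(u)={}&\operatorname{tr}\Lambda^{-1}(\Lambda_3[u]-\mathsf C[w])-\tfrac12\Lambda_3[u,u,w]\\&+\tfrac12\{\nabla_u\Sigma[w,w]-\operatorname{tr}\Sigma^{-1}\nabla_u\Sigma\}-\tfrac16\{\kappa[w,w,w]-3\operatorname{tr}\Sigma^{-1}\kappa[w]\}.\end{aligned}\tag{3.2}$$

The proof occupies the rest of this section. Fix a small $\alpha>0$, and let $h$ lie between two fixed positive multiples of $n^{-1+\alpha}$.

### 3.1. A regularized mean

Take a smooth conjugation-invariant mollifier on $G$ at scale $h$. For an invariant Lipschitz function $a(p,x)$, let $a^h(p,x)$ be the average of $a(\gamma p,x)$ against it. Then $a^h$ is smooth and invariant, with $|a^h-a|\le Ch$ and $|\nabla^ja^h|\le Ch^{1-j}$ for $j\ge1$.

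Let $\zeta_0$ be smooth, equal to one on $(-\infty,C_0]$ and zero on $[2C_0,\infty)$, with $C_0$ large. Define
$$\rho_h=\rho+\zeta_0(\delta^h/h)(\rho^h-\rho).$$
This loss is smooth and invariant. Denote its gradient and Hessian in $p$ by $\psi_h$ and $H_h$. By Lemma 2.1,
$$\rho_h=\rho\ \text{ if }\delta\ge3C_0h,\qquad|\rho_h-\rho|\le Ch,\qquad|\psi_h|\le C,\qquad|H_h|\le\frac C{\delta+h},\tag{3.3}$$
and its higher derivatives are bounded by powers of $1/h$. From (2.1),
$$\int|H_h|^j\,dx\le C\ell h^{1-j}\quad(j\ge1),\qquad\int|H_h|^2dx\le C\ell\quad\text{if }c\ge2.\tag{3.4}$$
By (2.2), replacing $\rho$ by $\rho_h$ changes $F$ by $O(h^{c+1})$ and $\Sigma(\cdot)$ by $O(h^c)$, both in $C^K$.

Let $B$ be a small closed ball about $\mu$ on which $\nabla^2F$ is uniformly positive definite, and such that $\rho_h=\rho$ is smooth on $B\times B$. Let $\tilde\mu_n$ minimize $\tilde F_n(p)=Q_n\rho_h(p,\cdot)$ over $B$, and put $\tilde U_n=\sqrt n\log_\mu\tilde\mu_n$.

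**Proposition 3.2.** *W.o.p.,*
$$\sup_B|\nabla^2\tilde F_n-\nabla^2F|\le n^{-\alpha/4},\qquad \sup_M|F_n-\tilde F_n|\le Ch^2,$$
$$|\tilde U_n|\le C\ell,\qquad\operatorname{dist}(\mu_n,\tilde\mu_n)\le Ch.$$
*There is an event $\mathcal D$ with $P(\mathcal D)\le Cnh^c$ outside which, w.o.p., $\mu_n=\tilde\mu_n$ and $F_n=\tilde F_n$ near this point.*

*Proof.* The entries of $H_h(p,X_i)$ are $O(1/h)$, with variance $O(\ell/h)$, and $nh\asymp n^\alpha$. Bernstein's inequality on a net of polynomial size gives the first bound. Likewise, w.o.p., for every $p$ at most $Cnh$ observations have $\delta(p,X_i)\le3C_0h$. With (3.3) this gives the second.

By Hoeffding's inequality, w.o.p. $F_n$ is uniformly close to $F$ and $|\nabla\tilde F_n(\mu)|\le\ell/\sqrt n$. So $\mu_n\in B$, and the uniform convexity of $\tilde F_n$ gives the other two bounds.

Let $\tilde\mu^{(i)}$ be the regularized mean computed without $X_i$. It is independent of $X_i$, and by uniform convexity it lies w.o.p. within $C/n$ of $\tilde\mu_n$. Let $\mathcal D$ be the event that $\delta(\tilde\mu^{(i)},X_i)\le C_1h$ for some $i$. Then $P(\mathcal D)\le Cnh^c$ by (2.1). If $C_1$ is large, outside $\mathcal D$ the two functions agree on a ball of radius $Ch$ about $\tilde\mu_n$ which contains $\mu_n$. $\square$

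### 3.2. Comparison through the Fréchet variation

On $\mathcal D$, the vectors $U_n$ and $\tilde U_n$ may differ by $\sqrt n\,h$, which is too much. Their laws are closer, by a further factor of about $n^{-1/2}$.

**Proposition 3.3.** $|E\varphi(U_n)-E\varphi(\tilde U_n)|\le C\ell\,n^2h^{c+2}\|\varphi\|_{C^2}.$

*Proof.* Assume $\|\varphi\|_{C^2}\le1$. We may take $\mu_n$ to be a minimizer over $B$. The variations $V_n=\min_BF_n$ and $\tilde V_n=\min_B\tilde F_n$ are Lipschitz functions on $M^n$. W.o.p.,
$$|V_n-\tilde V_n|\le Ch^2\,1_{\mathcal D},\qquad|U_n-\tilde U_n|\le C\sqrt n\,h\,1_{\mathcal D}.\tag{3.5}$$

Let $Y_1,\dots,Y_d$ be the normal coordinate fields at $\mu$, multiplied by a nonnegative bump supported close to $\mu$ inside $B$. Let $\mathcal Y_a$ be the field on $M^n$ which moves every observation along $Y_a$. Under its flow, both $F_n|_B$ and $\tilde F_n|_B$ change at the rate
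$$g_a(p)=\frac1n\sum_i\langle\nabla_x\rho(p,X_i),Y_a(X_i)\rangle,$$
which is bounded in $C^3(B)$. Differentiating the two minima gives, almost everywhere,
$$\mathcal Y_a(V_n-\tilde V_n)=g_a(\mu_n)-g_a(\tilde\mu_n).\tag{3.6}$$

The mixed Hessian of $\rho$ is close to $-I$ near the diagonal. So the matrix $\mathsf A$ with rows $\nabla Eg_a(\mu)$ has bounded inverse. W.o.p.,
$$\sqrt n\{g_a(\mu_n)-g_a(\tilde\mu_n)\}=\{\mathsf A(U_n-\tilde U_n)\}_a+O(\ell h1_{\mathcal D}).\tag{3.7}$$

Let $\omega$ be a product of Lipschitz cutoffs applied to $\sup_B|\nabla^2\tilde F_n-\nabla^2F|$ and to $|\nabla\tilde F_n(\mu)|$. Choose the thresholds to be small constants. Then $\omega=1$ w.o.p., and on $\{\omega>0\}$ the function $\tilde F_n$ is uniformly convex with an interior minimizer.

The bound on $g_a$ gives $|\mathcal Y_a\omega|\le C$. By the implicit function theorem it also gives $|\mathcal Y_a\tilde\mu_n|\le C$ on $\{\omega>0\}$. Thus $W=\omega\,\partial_b\varphi(\tilde U_n)$ satisfies $|\mathcal Y_aW|\le C\sqrt n$. Integration by parts on $M^n$ yields
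$$E\,W\mathcal Y_a(V_n-\tilde V_n)=-E\,(V_n-\tilde V_n)\Big\{\mathcal Y_aW+W\sum_i\frac{\operatorname{div}(fY_a)}f(X_i)\Big\}.$$
The last sum has bounded centered terms, so it is $O(\ell\sqrt n)$ w.o.p. By (3.5) the right side is $O(\ell\sqrt n\,h^2P(\mathcal D))$.

Now (3.6), (3.7) and $nh\ge1$ give
$$E\,\nabla\varphi(\tilde U_n)\cdot(U_n-\tilde U_n)=O(\ell nh^2P(\mathcal D)).$$
By (3.5), the second order Taylor remainder of $\varphi$ obeys the same bound. Finally, $P(\mathcal D)\le Cnh^c$. $\square$

### 3.3. Expansion for the regularized mean

**Proposition 3.4.** *There are a fixed integer $J$ and polynomials $P_{j,h}$ of bounded degree and parity $j$, depending on $f$ and $h$ but not on $n$, such that*
$$E\varphi(\tilde U_n)=\int\varphi N_\Gamma\sum_{j=0}^Jn^{-j/2}P_{j,h}\,du+\tilde O(h^c)\|\varphi\|_{C^1}.\tag{3.8}$$
*As $h\to0$, $P_{0,h}\to1$ and $P_{1,h}$ tends to (3.2).*

*Proof.* We may cut $\varphi$ off outside $|u|\le C\ell$. Use normal coordinates $v$ at $\mu$ and a frame parallel along radial geodesics. Put
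$$S(v)=\sum_i\psi_h(v,X_i),\qquad\mathbf H(v)=\sum_iH_h(v,X_i).$$
Let $\tau$ be a large negative power of $n$, and consider
$$I_n=\int\varphi(\sqrt n\,v)\,N_{\tau^2I}(S(v))\det\mathbf H(v)\,d\mathrm{vol}(v).$$

W.o.p. $S$ vanishes in $B$ only at $\tilde\mu_n$, and $|S|$ is at least $n/C$ times the distance from that point. Its Jacobian there is $\det\mathbf H$, and its derivatives are polynomially bounded. A change of variables gives $I_n=\varphi(\tilde U_n)+O(\tau n^{C})\|\varphi\|_{C^1}$. Since $I_n$ is always polynomially bounded, it suffices to expand $EI_n$.

By Fourier inversion,
$$E\,N_{\tau^2I}(S)\det\mathbf H=(2\pi)^{-d}\int e^{-\tau^2|\theta|^2/2}\,E\big[e^{i\theta\cdot S}\det\mathbf H\big]d\theta.$$
Expand the determinant by rows, and group the rows according to the observation they use. With $\chi_v(\theta)=Ee^{i\theta\cdot\psi_h(v,X_1)}$, this gives
$$E\big[e^{i\theta\cdot S}\det\mathbf H\big]=\sum_\pi\frac{n!}{(n-|\pi|)!}\,\chi_v(\theta)^{n-|\pi|}\,b_\pi(v,\theta).\tag{3.9}$$
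Here $\pi$ runs over the partitions of $\{1,\dots,d\}$, and
$$b_\pi=\sum_{\sigma}\operatorname{sgn}\sigma\prod_{D\in\pi}E\Big[e^{i\theta\cdot\psi_h}\prod_{r\in D}(H_h)_{r\sigma(r)}\Big].$$
For bounded $\theta$, the argument of (2.2) shows that the derivatives of $\chi$ in $(v,\theta)$ are bounded uniformly in $h$. With (3.4), it shows that $n^{|\pi|-d}b_\pi$ and its derivatives are $\tilde O(1)$.

The law of $\psi_h$ dominates a multiple of Lebesgue measure on a fixed ball, because $\psi_h(v,x)=-\log_vx$ for $x$ near $\mu$. Hence $|\chi_v(\theta)|\le\exp\{-\min(|\theta|^2,1)/C\}$, and the range $|\theta|>\ell/\sqrt n$ is negligible.

In the remaining range, put $\theta=s/\sqrt n$ and $v=u/\sqrt n$. The Taylor terms of $n\log\chi$ of degrees one and two add up to
$$is\cdot\Lambda u-\tfrac12s'\Sigma s+\tilde O(\sqrt n\,h^{c+1}+h^c),$$
and the error is $\tilde O(h^c)$. A term of degree $j+2$ carries the factor $n^{-j/2}$.

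Expand the exponential of these higher terms, the other factors of (3.9), and the volume element. Retain in each enough terms to leave a remainder $\tilde O(n^{-c})$. Every retained power $n^{-j/2}$ multiplies a polynomial in $(u,s)$ of parity $j$. Integration in $s$ turns it into $N_\Gamma(u)$ times a polynomial in $u$ of parity $j$. This proves (3.8).

Only the partition into singletons contributes to $j=0,1$, and for it $b_\pi=\det E[e^{i\theta\cdot\psi_h}H_h]$. Let $\Sigma_h=E\psi_h\psi_h'$. Differentiation gives
$$\nabla_a(\Sigma_h)_{bj}=E\big[(H_h)_{ab}(\psi_h)_j+(H_h)_{aj}(\psi_h)_b\big].$$
Since $H_h$ is symmetric and $\Sigma_h\to\Sigma$ in $C^1$, it follows that $E[H_h\,\psi_h\cdot w]\to\mathsf C[w]$. So $P_{0,h}\to1$, and the coefficient of $n^{-1/2}$ before integration in $s$ tends to
$$\operatorname{tr}\Lambda^{-1}(\Lambda_3[u]+\mathsf C[is])+\tfrac12\Lambda_3[u,u,is]+\tfrac12\nabla_u\Sigma[is,is]+\tfrac16\kappa[is,is,is].$$
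Each factor $is$ acts as a derivative of $N_\Sigma$ at $\Lambda u$. This gives (3.2). $\square$

### 3.4. Proof of Theorem 3.1

Put $\eta=(c+3)\alpha$, and assume $\eta<1/2$. By Propositions 3.3 and 3.4, the expansion (3.8) holds for $U_n$ itself, with error $O(n^{-c+\eta})\|\varphi\|_{C^2}$. The law of $U_n$ does not involve $h$, and we use this to remove $h$ from the coefficients.

Given a small $h$, let $N=\lceil h^{-1/(1-\alpha)}\rceil$ and $h'\in[h/2,h]$. Both $h$ and $h'$ are admissible for $n=N,2N,\dots,(J+1)N$. All norms on polynomials of bounded degree are equivalent, so for these $n$,
$$\Big\|\sum_{j=0}^Jn^{-j/2}(P_{j,h}-P_{j,h'})\Big\|\le CN^{-c+\eta}.$$
Inverting a fixed Vandermonde matrix gives
$$\|P_{j,h}-P_{j,h'}\|\le CN^{j/2-c+\eta}.$$

Sum this over dyadic values of $h$. For $j\le2c-1$ the exponent is negative, so $P_{j,h}$ has a limit $P_j$ with bounded coefficients, and
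$$\|P_{j,h}-P_j\|\le CN^{j/2-c+\eta}.\tag{3.10}$$
For $j\ge2c$ the exponent is positive, and $\|P_{j,h}\|\le CN^{j/2-c+\eta}$.

Taking $N\asymp n$, we obtain (3.1) for $C^2$ test functions, with error $O(n^{-c+\eta})$. In the radial parallel frame, $U_n$ is the vector $\Theta_A$ of Lemma 2.2 with $A=I$. That lemma and (2.3) complete the proof, on taking $\alpha$ small and $K$ large. $\square$

**Remark 3.1.** By (3.2) and (2.2), $P_1$ depends smoothly on $f$. Suppose $c\ge2$. The coefficients of $P_{2,h}$ are polynomials in $\Lambda^{-1}$, $\Sigma^{-1}$ and derivatives at $\mu$ of integrals that are linear in $f$. Each integral contains at most two factors $H_h$. By (3.4), $P_{2,h}$ is smooth in $f$, with derivatives $\tilde O(1)$. By (3.10), it can replace $P_2$ in (3.1).

## 4. The smoothed bootstrap

Let $e_1,\dots,e_J$ be orthonormal eigenfunctions of the Laplacian spanning the eigenspaces with eigenvalue at most $L^2$. Let $\Pi_L$ be the projection on their span, and put
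$$\hat f=\sum_a(Q_ne_a)\,e_a.$$
Let $\hat\Lambda$ and $\hat\Sigma$ be the values at $\mu_n$ of $\nabla^2F$ and $\Sigma(\cdot)$, computed with $\hat f$ in place of $f$. Fix a smooth orthonormal frame near $\mu$, and define
$$\Theta_n=-\sqrt n\,\big[(\hat\Lambda^{-1}\hat\Sigma\hat\Lambda^{-1})^{-1/2}\log_{\mu_n}\mu\big].$$
Its bootstrap version $\Theta_n^*$ is computed in the same way from $n$ draws from $\hat f$, with $\mu$ replaced by the intrinsic mean of $\hat f$. These definitions make sense w.o.p., and may be completed arbitrarily.

**Theorem 4.1.** *For each $\varepsilon>0$ there is $\beta_0>0$ with the following property. If $f$ is regular and $L=n^\beta$ with $0<\beta<\beta_0$, then w.o.p.*
$$\sup_S|P^*(\Theta_n^*\in S)-P(\Theta_n\in S)|\le n^{-1+\varepsilon},$$
*the supremum being over all Borel sets. If $c\ge2$, the supremum over Borel sets with $S=-S$ is at most $n^{-3/2+\varepsilon}$.*

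*Proof.* Put $\sigma=n^{-1/2}$. Let $r=2$ if $c=1$, and $r=3$ if $c\ge2$. Write $O^*(a)$ for $O(n^\eta a)$, where $\eta$ can be made arbitrarily small by choosing $K$ large and then $\beta$ small.

The number $J$ and the norms $\|e_a\|_{C^K}$ are bounded by powers of $L$, so they are $O^*(1)$. Also $\|f-\Pi_Lf\|_{C^K}$ decays faster than any power of $L$. Thus $f$, and w.o.p. $\hat f$, belong to the set of densities $g$ with
$$\|g-f\|_{C^K}=O^*(\sigma),\qquad\|g-\Pi_Lg\|_{C^K}\le\sigma^4.$$
By (2.2), this set lies in a fixed class $\mathcal F(K,b)$. Call a function of $g$ *stable* if it and its Lipschitz constant for the $C^K$ norm are $O^*(1)$. We expand the law of $\Theta_n$ under sampling from such a $g$. Put $D_a=\sqrt n\,(Q_ne_a-\int e_ag)$.

*Step 1: mixed moments.* Let $D=(D_a,D_{a'})$ and $t\in\mathbb R^2$ with $|t|\le1$. Let $g_t$ be the density proportional to $g\exp\{\sigma(t_1e_a+t_2e_{a'})\}$. Keeping $U_n$ centered at the mean of $g$, we have, for bounded $\Phi$,
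$$E_g\big[\Phi(U_n)e^{t\cdot D}\big]=E_g\big[e^{t\cdot D}\big]\,E_{g_t}\Phi(U_n).$$
Apply Theorem 3.1 to $g_t$, and pass to normal coordinates at the mean of $g$. The mean of $g_t$, the coefficients in Remark 3.1, and $\sigma^2\log E_ge^{t\cdot D}$ are smooth functions of $\sigma t$. Taylor expansion in $\sigma$ therefore gives
$$E_g\big[\Phi(U_n)e^{t\cdot D}\big]=e^{t'\mathsf St/2}\sum_{j<r}\sigma^j\int\Phi(u)N_\Gamma(u-\mathsf Bt)\,p_j(u,t)\,du+O^*(\sigma^r)\|\Phi\|_\infty.$$
Here $\mathsf S$ and $\mathsf B$ are bounded stable matrices, and $p_j$ is a polynomial of parity $j$ in $(u,t)$ with stable coefficients.

The left side and the displayed sum have $t$-derivatives of order $K$ that are $O^*(1)\|\Phi\|_\infty$. By the interpolation inequality for derivatives, we may differentiate twice at $t=0$ and keep an error $O^*(\sigma^r)$. So for multi-indices $|m|\le2$,
$$E_g[\Phi(U_n)D^m]=\sum_{j<r}\sigma^j\int\Phi N_\Gamma\,p_{j,m}\,du+O^*(\sigma^r)\|\Phi\|_\infty,\tag{4.1}$$
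where $p_{j,m}$ is a stable polynomial of parity $j+|m|$. Since $|U_n|\le C\ell$ w.o.p., polynomial growth of $\Phi$ is also allowed.

*Step 2: studentization.* The density estimate equals $g+\sigma\sum D_ae_a+O(\sigma^4)$. By (2.2), up to a negligible error,
$$\Theta_n=\sigma^{-1}\Psi_g(\sigma U_n,\sigma D_1,\dots,\sigma D_J).$$
Here $\Psi_g$ is smooth, has stable Taylor coefficients, vanishes when its first argument does, and has linear part $v\mapsto\Gamma^{-1/2}v$. Hence, w.o.p.,
$$\varphi(\Theta_n)=\sum_{j<r}\sigma^j\Phi_j+O^*(\sigma^r)\|\varphi\|_{C^3}.$$
Each $\Phi_j$ is a sum of $O^*(1)$ terms. A term is a derivative of $\varphi$ at $\Gamma^{-1/2}U_n$ times a stable polynomial in $U_n$ and the $D_a$, of degree at most $j$ in the latter. If $\varphi$ is even, $\Phi_j$ has parity $j$.

Applying (4.1), we obtain, for $\|\varphi\|_{C^3}\le1$ and standard Normal $Z$,
$$E_g\varphi(\Theta_n)=E\varphi(Z)+\sum_{1\le j<r}\sigma^ja_j(g)+O^*(\sigma^r).$$
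The $a_j$ are stable, and $a_1=0$ when $\varphi$ is even.

*Step 3: conclusion.* Comparing $g=f$ with $g=\hat f$ gives a difference $O^*(\sigma^2)$. For even $\varphi$ and $c\ge2$ the difference is $O^*(\sigma^3)$. Since $\Pi_L$ commutes with isometries, Lemma 2.2 applies under both sampling laws. Now use (2.3), after symmetrizing the two laws for the second assertion. $\square$

**Remark 4.1.** The bootstrap quantiles of $|\Theta_n^*|^2$ give a confidence region for $\mu$. Sandwiching them between true quantiles shows that its coverage error is $O(n^{-1+\varepsilon})$ in general, and $O(n^{-3/2+\varepsilon})$ if $c\ge2$.

## 5. Application to the planar shape space of k-ads

The space $\Sigma_2^k$ is $\mathbb CP^{k-2}$, of dimension $d=2k-4$. Representing shapes by unit complex vectors, we have
$$\operatorname{dist}(p,x)=\arccos|p^*x|,\qquad\delta(p,x)=\arcsin|p^*x|.$$
Thus $c=2$, and $|\nabla_p^j\psi|\le C\delta^{-j}$.

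In this section $\hat\Lambda=Q_nH(\mu_n,\cdot)$ and $\hat\Sigma=Q_n\psi\psi'(\mu_n,\cdot)$ are the usual sample estimates. They are defined because no observation lies on the cut locus of a sample mean, and for the same reason $Q_n\psi(\mu_n,\cdot)=0$ (see Lytchak and Huckemann [16]). Put
$$\Theta=-\sqrt n\,\hat\Sigma^{-1/2}\hat\Lambda\log_{\mu_n}\mu,\qquad T_n=|\Theta|^2.$$
This is the statistic of the confidence region (4.4) in [4], written in normal coordinates at $\mu_n$. Let $T_n^*$ be its version under Efron's bootstrap, which resamples from $Q_n$ and replaces $\mu$ by $\mu_n$.

**Theorem 5.1.** *Let $k\ge3$ and let $f$ be regular.*

(a) *For every $\varepsilon>0$,*
$$\sup_t|P(T_n\le t)-P(\chi_d^2\le t)|=O(n^{-1+\varepsilon}).$$

(b) *$\sqrt n\,(E^*e^{-T_n^*/2}-Ee^{-T_n/2})$ converges in law to a random variable without atoms. Consequently,*
$$\lim_{a\downarrow0}\liminf_{n\to\infty}P\Big(\sqrt n\,\sup_t|P^*(T_n^*\le t)-P(T_n\le t)|>a\Big)=1.$$

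### 5.1. An expansion for both sampling schemes

Let $(\mathsf P,o)$ stand for $(Q,\mu)$ or for $(Q_n,\mu_n)$. In the second case we argue conditionally on data in an event of overwhelming probability.

Let $Y_1,\dots,Y_n$ be i.i.d. from $\mathsf P$, with empirical distribution $\mathsf P_n$. Use normal coordinates at $o$ and the radial parallel frame. Let $\hat v$ be the sample mean and $\Theta$ the studentized vector for this sample. Put $\Lambda_o=\nabla^2F(o)$, $\Sigma_o=\mathsf P\psi\psi'(0,\cdot)$, and
$$Z_n=-\sqrt n\,\Sigma_o^{-1/2}\mathsf P_n\psi(0,\cdot),\qquad v(z)=n^{-1/2}\Lambda_o^{-1}\Sigma_o^{1/2}z.$$
Let $Z^{(i)}$ be $Z_n$ with its $i$-th summand deleted. Functions of $v(z)$ are cut off smoothly and symmetrically at $|z|\asymp\ell$. Define
$$R(v,x)=\psi(0,x)-\psi(v,x)+H(v,x)v.$$
With $\delta=\delta(v,x)$, the derivative bounds on $\psi$ give
$$|R|\le C\min(|v|/\delta,\ |v|^2/\delta^2),\qquad|\nabla_vR|\le C|v|/\delta^2.\tag{5.1}$$
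Let $R_h$ be $R$ multiplied by a smooth function of $\delta/h$ which vanishes for $\delta\le h$ and equals one for $\delta\ge2h$. Again take $h=n^{-1+\alpha}$.

**Proposition 5.2.** *For even $\varphi$ with $\|\varphi\|_{C^6}\le1$, in both schemes,*
$$E\varphi(\Theta)=E\varphi(Z)+\sqrt n\,E\big[\nabla\varphi(Z^{(1)})\cdot\Sigma_o^{-1/2}\,\mathsf PR_h(v(Z^{(1)}),\cdot)\big]+O(n^{-1+3\alpha}).\tag{5.2}$$

*Proof.* *Step 1: linearization.* Chernoff's bound on a net shows that, w.o.p., for all $p$ and $r$,
$$\#\{i:\delta(p,X_i)\le r\}=\tilde O(1+nr^2).\tag{5.3}$$
The same holds for the $Y_i$, since w.o.p. no data point is resampled more than $\ell$ times.

Let $a$ be $\psi$ or $\psi\psi'$. Then
$$|a(v,x)-a(v',x)|\le C\min\{1,|v-v'|/\delta(v,x)\}.$$
For $|v|=\tilde O(n^{-1/2})$, the increment $a(v,\cdot)-a(0,\cdot)$ therefore has variance $\tilde O(1/n)$, under both $Q$ and $Q_n$. Apply Bernstein's inequality on a net of mesh $n^{-2}$, using (5.3) between net points. W.o.p., uniformly in such $v$ and in the base point,
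$$(\mathsf P_n-Q)\{a(v,\cdot)-a(0,\cdot)\}=\tilde O(1/n).$$
The same argument gives $\sup_p|(\mathsf P_n-Q)\psi(p,\cdot)|=\tilde O(n^{-1/2})$.

The sample mean lies in $B$ w.o.p., and $\mathsf P_n\psi(\hat v,\cdot)=0$. It follows first that $\hat v=\tilde O(n^{-1/2})$, and then that
$$\hat v=v(Z_n)+\tilde O(1/n),\qquad\hat\Sigma=\mathsf P_n\psi\psi'(0,\cdot)+\nabla_{v(Z_n)}\Sigma+\tilde O(1/n).\tag{5.4}$$

*Step 2: distance to the cut locus.* Put $\delta_i=\delta(v(Z^{(i)}),Y_i)$. We claim that
$$P(\delta_i\le r)=\tilde O(r^2),\qquad r\ge1/n.\tag{5.5}$$
Note that $Z^{(i)}$ and $Y_i$ are independent. For $\mathsf P=Q$ the claim follows from (2.1). For $\mathsf P=Q_n$ and $r\ge n^{-1/2}$ it follows from (5.3).

For smaller $r$, only $\tilde O(1)$ data points $x$ can contribute, each of mass $1/n$. For each of them, $\delta(v,x)\le r$ confines a complex linear functional of $v$, of norm about one, to a disc of radius $Cr$. A sum of $n-1$ bounded i.i.d. planar vectors with uniformly nonsingular covariance falls in a disc of radius $s\ge1$ with probability $O(s^2/n)$ (Esseen [9]). Taking $s\asymp nr$ gives probability $O(nr^2)$, which proves (5.5).

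*Step 3: expansion of $\Theta$.* We have the exact identity
$$\Theta=\hat\Sigma^{-1/2}\Big\{\Sigma_o^{1/2}Z_n+n^{-1/2}\sum_iR(\hat v,Y_i)\Big\}.$$
By (5.5), all $\delta_i$ exceed $3h$ except with probability $\tilde O(nh^2)$. In that case (5.1) and (5.4) allow us to replace the last term in braces by
$$\Delta=n^{-1/2}\sum_iR_h(v(Z^{(i)}),Y_i).$$
The error is $\tilde O(n^{-2})\sum_i\delta_i^{-2}1\{\delta_i\ge h\}$, whose mean is $\tilde O(1/n)$.

Also $E|\Delta|^2=\tilde O(1/n)$. Indeed, by (5.1) and (5.3), the summands with $\delta_i\ge n^{-1/2}$ add up to $\tilde O(1)$. The others are $\tilde O(1)$ in number, and by (5.5) the sum of their squares has mean $\tilde O(1)$.

Put $Z_n'=\sqrt n(\mathsf P_n-\mathsf P)\psi\psi'(0,\cdot)$. Expanding $\hat\Sigma^{-1/2}$ by (5.4) gives
$$E\varphi(\Theta)=E\varphi(Z_n)+n^{-1/2}E\,\nabla\varphi(Z_n)\cdot q(Z_n,Z_n')+E\,\nabla\varphi(Z_n)\cdot\Sigma_o^{-1/2}\Delta+O(n^{-1+3\alpha}),$$
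where $q$ is a homogeneous quadratic polynomial with bounded coefficients.

Lindeberg's replacement argument shows that a smooth odd function of $(Z_n,Z_n')$, with polynomially bounded derivatives, has mean $O(n^{-1/2})$. Applied also to the third derivatives of $\varphi$, it shows that $E\varphi(Z_n)=E\varphi(Z)+O(1/n)$. So the first two terms equal $E\varphi(Z)+O(1/n)$.

In the $i$-th summand of the third term, replace $Z_n$ by $Z^{(i)}$. The total cost is $O(E|R_h|)=\tilde O(1/n)$. Independence now gives (5.2). $\square$

### 5.2. Proof of Theorem 5.1

(a) The function $\psi$ is bounded, $H$ is integrable, and the singular set has codimension two. Hence $QH=\nabla^2F$, and
$$QR_h(v,\cdot)=\tfrac12\Lambda_3[v,v]+O(|v|^3+h|v|).$$
The quadratic term contributes to (5.2) the mean of an odd function, multiplied by $n^{-1/2}$. Thus $E\varphi(\Theta)=E\varphi(Z)+O(n^{-1+3\alpha})$ for even $\varphi$.

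By Proposition 3.2 and (5.4), $A=\hat\Sigma^{-1/2}\hat\Lambda$ and its inverse are bounded except with probability $O(nh^2)$. Lemma 2.2 and (2.3), applied to the symmetrized law of $\Theta$, prove (a).

(b) Take $\varphi(z)=e^{-|z|^2/2}$ and $\mathsf P=Q_n$. Multiplied by $\sqrt n$, the middle term of (5.2) becomes
$$\sum_iE^*\big[\nabla\varphi(Z^{(1)})\cdot\Sigma_o^{-1/2}R_h(v(Z^{(1)}),X_i)\big].$$
Replace $h$ by $h'=n^{-1/2-1/20}$. By (5.1) and (5.5) this costs $\tilde O(n^{-1/20})$.

By (5.1) and (5.3), the sum inside the expectation is now a Lipschitz function of $Z^{(1)}$, with constant $\tilde O(n^{1/10})$. Lindeberg's argument, after mollification, gives an error $O(n^{-1/6})$ in the central limit theorem for functions with Lipschitz constant one. So we may replace $Z^{(1)}$ by $Z$, and then remove the cutoff $h'$ as before. Together with (a), this gives
$$\sqrt n\,(E^*e^{-T_n^*/2}-Ee^{-T_n/2})=\sum_iw_n(X_i)+o_P(1),\tag{5.6}$$
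where $w_n(x)=E[\nabla\varphi(Z)\cdot\Sigma_o^{-1/2}R(v(Z),x)]$, the expectation being over $Z$ alone.

We next show that
$$|w_n(x)|\le C\{1+\sqrt n\,\delta(\mu_n,x)\}^{-3}.\tag{5.7}$$
Put $s=\sqrt n\,\delta(\mu_n,x)$. For bounded $s$, use (5.1) and the local integrability of $1/|y|$ in the plane. For large $s$, on the set $|Z|\le s/C$ the vector $R$ is a quadratic form in $Z$ plus $O(|Z|^3/s^3)$. The quadratic form contributes nothing, since $\nabla\varphi$ is odd. By Hölder's inequality, the rest of the Gaussian integral is $O(e^{-s^2/C})$.

Write a point near $C(o)$ as $x=n^{-1/2}y\,o+(1-|y|^2/n)^{1/2}\xi$. Here $y\in\mathbb C$, $\xi$ is a unit vector orthogonal to $o$, and the pair is defined up to a common phase. Put $a(u)=|y+u^*\xi|$. The formula for the distance gives
$$\psi(u/\sqrt n,x)\to-\tfrac\pi2\nabla a(u),\qquad n^{-1/2}H(u/\sqrt n,x)\to-\tfrac\pi2\nabla^2a(u)$$
wherever $a(u)>0$. By uniform integrability, $w_n$ converges in probability, locally uniformly in $(y,\xi)$, to
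$$w(y,\xi)=\tfrac\pi2E\big[\nabla\varphi(Z)\cdot\Sigma^{-1/2}\{\nabla a(u)-\nabla^2a(u)u\}\big],\qquad u=\Lambda^{-1}\Sigma^{1/2}Z.$$

With $o=\mu$, the pairs $(y,\xi)$ of the observations converge to a Poisson process with intensity proportional to $f(\xi)\,dy\,d\xi$. This process is asymptotically independent of $U_n$. To see this, condition on the $O_P(1)$ observations with $|y|$ below a fixed bound. By (5.4), the others determine the same Normal limit of $U_n$.

Changing $o$ to $\mu_n$ translates $y$ by $U_n^*\xi+o_P(1)$, which preserves the intensity. By (5.7), the points with $|y|>r$ contribute $O_P(1/r)$. So (5.6) converges in law to the absolutely convergent Poisson sum $W=\sum w(y,\xi)$.

It remains to show that $W$ has no atoms. Let $Z'\sim N(0,I/2)$ and $u'=\Lambda^{-1}\Sigma^{1/2}Z'$. Fix $\xi$, and put
$$m(s,y)=E\operatorname{tr}\{\Lambda^{-1}\nabla^2a(su')\}.$$
Gaussian integration by parts gives $E[Z'\cdot\Sigma^{-1/2}\nabla a(su')]=s\,m(s,y)/2$. Subtracting this expression from its derivative at $s=1$ shows that $w(y,\xi)$ is a nonzero constant times $\partial_sm(1,y)$.

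Now $m(s,\cdot)$ is a Gaussian convolution of a positive function on the plane which is homogeneous of degree $-1$. So it is positive, real analytic, and tends to zero at infinity. By the heat equation, $\partial_sm(1,\cdot)$ is a constant coefficient elliptic operator, without lower order terms, applied to $m(1,\cdot)$. The maximum principle shows that it cannot vanish identically.

By analyticity, $w\ne0$ almost everywhere. The Lévy measure of $W$ is therefore infinite, and an infinitely divisible law with infinite Lévy measure has no atoms (Sato [21], Theorem 27.4).

Finally, $e^{-t/2}$ has total variation one on $[0,\infty)$. So the difference of expectations in (b) is bounded in absolute value by the supremum there, which proves the last assertion. $\square$

**Remark 5.1.** Part (b) concerns the bootstrap distribution computed from a given sample. It makes no claim about coverage averaged over samples, where errors of opposite sign can cancel.

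## 6. Examples

Regular densities exist on every compact homogeneous space. One may mix the uniform density with a smooth density concentrated in a small ball, since the Fréchet function of the uniform density is constant.

**Example 1** (Spheres and shapes). On $S^d$ the cut locus is a point, so $c=d$ and (3.1) has $2d-1$ correction terms. On $\Sigma_2^k$ it has three, with remainder $O(n^{-2+\varepsilon})$, whatever the number of landmarks.

**Example 2** (Axes, rotations and angles). On $\mathbb RP^d$, on $SO(3)$ and on tori one has $c=1$. The sample Hessian then misses the contribution of the cut locus to $\Lambda$ (see [14]), but Theorems 3.1 and 4.1 apply.

On the circle $\Sigma(p)=2F(p)$, so $\nabla\Sigma(\mu)=0$. Also
$$\Lambda=1-2\pi f(\mu+\pi),\qquad\Lambda_3=-2\pi f'(\mu+\pi).$$
With $m_3=E(\log_\mu X_1)^3$ and $w=\Lambda u/\Sigma$, formula (3.2) becomes
$$P_1(u)=\frac{m_3}6\Big(w^3-\frac{3w}\Sigma\Big)-2\pi f'(\mu+\pi)\Big(\frac u\Lambda-\frac{\Lambda u^3}{2\Sigma}\Big).$$
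The first term is the familiar correction for skewness. The second is due entirely to the cut locus: it is proportional to the slope of the density at the point opposite the mean.

## References

[1] Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. *Ann. Statist.* **28** 275–297.

[2] Arnaudon, M. and Miclo, L. (2014). Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.* **18** 185–206.

[3] Babu, G. J. and Singh, K. (1984). On one term Edgeworth correction by Efron's bootstrap. *Sankhyā Ser. A* **46** 219–232.

[4] Bhattacharya, A. and Bhattacharya, R. (2008). Nonparametric statistics on manifolds with applications to shape spaces. *IMS Collections* **3** 282–301.

[5] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6** 434–451.

[6] Bhattacharya, R. and Lin, L. (2017). Omnibus CLTs for Fréchet means and nonparametric inference on non-Euclidean spaces. *Proc. Amer. Math. Soc.* **145** 413–428.

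[7] Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* **33** 1225–1259.

[8] Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47** 3360–3381.

[9] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

[10] Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. London Ser. A* **144** 285–307.

[11] Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

[12] Hall, P., DiCiccio, T. J. and Romano, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* **17** 692–704.

[13] Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* **66** 1327–1351.

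[14] Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* **189** 1219–1246.

[15] Itoh, J. and Tanaka, M. (2001). The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* **353** 21–40.

[16] Lytchak, A. and Huckemann, S. F. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

[17] Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.

[18] Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

[19] Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* **51** 152–161.

[20] Reiss, R.-D. (1976). Asymptotic expansions for sample quantiles. *Ann. Probab.* **4** 249–258.

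[21] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.

[22] Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

[23] Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Ann. Statist.* **18** 779–789.
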